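# Identifiability of the Independent Cascade Model with Hidden Confounders: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Chen studied when the parameters of an independent cascade (IC) model with hidden confounders can be recovered from the distribution of the observed nodes. Their central positive result for the semi-Markovian model is that a chain of $n$ nodes is efficiently identifiable once $n$ suitable parameters are known. We derive it from one affine identity, in which the previous node serves as an instrumental variable. The same identity shows that exactly $n-1$ known parameters are needed. We also give short proofs of their unidentifiability theorem and their two theorems on a global hidden variable.

## 1 Introduction

The IC model [10] describes how a behavior spreads through a social network. When two neighbors adopt the same behavior, one may have influenced the other, or both may have responded to a hidden cause. Feng and Chen [4] added such causes to the model and asked whether its parameters are still determined by observation.

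We take their theorem on the semi-Markovian chain [4, Theorem 3], which has their longest proof, as the main theorem. That proof, the only one we know of, tracks the unobservable joint probabilities of a hidden variable and an entire prefix of the chain. It uses three auxiliary lemmas, treats the first, middle and last links separately, and solves a nonlinear system for the base case.

Our proof rests on one observation. As we vary a conditioning event $H$ about the nodes before $V_t$, the probability $P(V_t=1,V_{t+1}=0\mid H)$ is an affine function of $P(V_t=0\mid H)$. Two choices of $H$ determine this line. Its slope gives the influence probability $p_t$, and its intercept gives what we need about the hidden variable on that link.

Our results are as follows. First, we prove the chain theorem in a slightly stronger form, using only the distributions of three consecutive nodes. Second, we show that the number of chain parameters that must be known is exactly $n-1$, where [4] placed it between about $n/2$ and $n$. Third, we give short proofs of Theorems 2, 4 and 5 of [4]. Our Theorems 2–5 are numbered as in [4], and no result of [4] is assumed. The proof of the main theorem needs only the model and the notation that opens Section 5.

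## 2 Related Work

**Influence Propagation and Noisy-OR Models.** On an acyclic graph, the IC model is a noisy-OR network. We use its live-edge description [10], and the standard fact that probabilities of inactivity factorize (see, e.g., [6]). The ratio in Proposition 1 is Cheng's causal power [2]. Hyttinen, Eberhardt and Hoyer [9] identify noisy-OR models under arbitrary confounding, but with the help of interventions. From [4] we keep the comparison of two histories, the left-to-right recovery of the products $r_tq_{t,1}$, and the choice of probabilities to examine in Section 6.

**Causal Inference and Identifiability.** Danks and Glymour [3] used an instrumental variable to identify an edge of a noisy-OR network. Our identity (4) is an instance of the moment condition for multiplicative structural mean models [13, 8]. Our contribution is to notice that the chain supplies its own instruments, and that this reduces the whole theorem to a few linear equations. Lemma 2 is classical in latent structure analysis [11, 12]. Reducing a network with a global hidden variable to a mixture of product distributions by conditioning is also a known technique [1, 4, 5].

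## 3 Model and Problem Definitions

We use the model of [4]. A directed acyclic graph has observed binary nodes $V_1,\dots,V_n$ and hidden binary nodes, which have no parents. Each hidden node equals $1$ with its own probability, and each edge is *live* with its own probability. All these choices are independent. An observed node equals $1$, or is *active*, exactly when some parent equals $1$ and the edge from that parent is live. We write $p_{s,t}$ for the parameter of $V_s\to V_t$, with $p_{s,t}=0$ if there is no such edge, and $[n]=\{1,\dots,n\}$.

**Definition 1 (Parameter Identifiability).** Parameters are *identifiable* if, among the parameter vectors satisfying the stated hypotheses, they are determined by the distribution of $(V_1,\dots,V_n)$ and the parameters declared known. They are *efficiently identifiable* if they can be computed in polynomial time from polynomially many probabilities of assignments to observed nodes.

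If $P(V_s=1)=0$, the parameters $p_{s,t}$ have no effect on the distribution. Such parameters necessarily lie outside all identifiability claims. For the same reason, a global hidden variable is assumed to equal $1$ with positive probability.

**Markovian IC Model.** Each $V_t$ has a private hidden parent, which activates it with probability $q_t$.

**Semi-Markovian IC Model.** Each hidden variable has two children. In the *chain model*, $n\ge2$ and the observed edges are $V_t\to V_{t+1}$, with parameters $p_t$, for $t\in[n-1]$. The hidden variable $U_t$ equals $1$ with probability $r_t$. Its edges to $V_t$ and $V_{t+1}$ have parameters $q_{t,1}$ and $q_{t,2}$.

**IC Model with a Global Hidden Variable.** One hidden variable $U_0$ points to every observed node. In the *mixed model*, the private parents of the Markovian model are present as well.

## 4 Parameter Identifiability in the Markovian Model

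This section is used only in Section 6. Number the observed nodes in topological order, and put
$$A_l=\{t\le l:V_t=1\},\qquad w_l(S)=\prod_{s\in S}(1-p_{s,l}),\qquad f_l(S)=P(V_l=0\mid A_{l-1}=S).$$

When all parameters are below $1$, each node can stay inactive whatever its parents do. This gives the following fact, with or without a global hidden variable.

$(\ast)$ *If $P(V_t=1)>0$, there is $S\subseteq[t-1]$ such that both $A_l=S$ and $A_l=S\cup\{t\}$ have positive probability for every $l\ge t$.*

Indeed, any $S\subseteq[t-1]$ with $P(A_t=S\cup\{t\})>0$ works.

**Proposition 1 (cf. [4, Theorem 1]).** *A Markovian IC model whose parameters are below $1$ is identifiable.*

*Proof.* We have $f_l(S)=(1-q_l)w_l(S)$. Hence $1-q_l=f_l(\emptyset)$. For $l>t$ and $S$ as in $(\ast)$, we get $1-p_{t,l}=f_l(S\cup\{t\})/f_l(S)$. ∎

## 5 Parameter Identifiability in the Semi-Markovian Model

Let $U_t$ have two children and parameters $r_t,q_{t,1},q_{t,2}$. Let $X_t$ indicate that $U_t=1$ and its first edge is live. Let $Y_t$ indicate the same for its second edge. Then
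$$
\begin{aligned}
\alpha_t&:=P(X_t=0)=1-r_tq_{t,1},\\
\beta_t&:=P(Y_t=0)=1-r_tq_{t,2},\\
\gamma_t&:=P(X_t=Y_t=0)=\beta_t-(1-\alpha_t)(1-q_{t,2}).
\end{aligned}\tag{1}
$$

### 5.1 A Condition for Unidentifiability

The version in [4] also assumes edges $V_1\to V_2\to V_3$ and a condition on the topological order. Neither is needed.

**Theorem 2 (Unidentifiability of the Semi-Markovian IC Model).** *Suppose the children of $U_1$ are exactly $V_1,V_2$, and those of $U_2$ are exactly $V_2,V_3$. Then the model is not identifiable. In fact, whenever the six parameters of $U_1,U_2$ lie in $(0,1)$, they can be changed without changing the observed distribution.*

*Proof.* The two hidden variables act only through the triple $(X_1,\,Y_1\vee X_2,\,Y_2)$. By inclusion–exclusion, its distribution is determined by the probabilities that given sets of its coordinates vanish. For sets omitting the middle coordinate, these probabilities involve only $\alpha_1$ and $\beta_2$. For the other sets they are
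$$\beta_1\alpha_2,\qquad\gamma_1\alpha_2,\qquad\beta_1\gamma_2,\qquad\gamma_1\gamma_2.$$
None changes if we multiply $\beta_1,\gamma_1$ by $\lambda$ and divide $\alpha_2,\gamma_2$ by $\lambda$.

With $e_t=1-\alpha_t-\beta_t+\gamma_t$, the inverse of (1) is
$$q_{t,1}=\frac{e_t}{1-\beta_t},\qquad q_{t,2}=\frac{e_t}{1-\alpha_t},\qquad r_t=\frac{(1-\alpha_t)(1-\beta_t)}{e_t}.$$
By continuity, every $\lambda\ne1$ close enough to $1$ gives different parameters that still lie in $(0,1)$. ∎

### 5.2 Identifiability of the Chain

The following is the main theorem. Theorem 3 of [4] is the case in which $p_1$ is known together with all the $r_t$, or with all the $q_{t,2}$.

**Theorem 3 (Identifiability of the Semi-Markovian IC Chain Model).** *Consider a chain model with all parameters in $(0,1)$. Suppose $p_1$ is known and, for each $t\le n-2$, one of $r_t$ and $q_{t,2}$ is known. Then all remaining parameters are efficiently identifiable. They can be computed with $O(n)$ arithmetic operations from the distributions of at most three consecutive nodes.*

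Let $Z_t$ indicate that the edge $V_t\to V_{t+1}$ is live, and put $X_n=0$ and $\alpha_n=1$. The pairs $(X_t,Y_t)$ and the bits $Z_t$ are mutually independent, and
$$V_1=X_1,\qquad V_{t+1}=X_{t+1}\vee Y_t\vee(V_t\wedge Z_t).$$
For $t\in[n-1]$, define
$$c_t=\gamma_t\alpha_{t+1}/\alpha_t,\qquad d_t=\beta_t\alpha_{t+1}.\tag{2}$$

**Lemma 1.** *Let $t\in[n-1]$, and let $H$ be an event of positive probability determined by $V_1,\dots,V_{t-1}$, possibly the sure event. Then*
$$P(V_t=0,V_{t+1}=0\mid H)=c_t\,P(V_t=0\mid H),\tag{3}$$
$$P(V_t=1,V_{t+1}=0\mid H)=(1-p_t)\bigl(d_t-c_t\,P(V_t=0\mid H)\bigr).\tag{4}$$

*Proof.* Let $L=\{Y_{t-1}=V_{t-1}Z_{t-1}=0\}$, taken to be the sure event if $t=1$. Let $N=\{Y_t=X_{t+1}=0\}$. Both $H$ and $L$ depend only on the bits $X_s,Y_s,Z_s$ with $s<t$. We have
$$\{V_t=0\}=L\cap\{X_t=0\},\qquad\{V_t=V_{t+1}=0\}=\{V_t=0\}\cap N.$$
Given $H$, these events have probabilities $P(L\mid H)\alpha_t$ and $P(L\mid H)\gamma_t\alpha_{t+1}$. This proves (3).

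Since $P(N\mid H)=d_t$, the bracket in (4) equals $P(\{V_t=1\}\cap N\mid H)$. On that event, $V_{t+1}=0$ exactly when the independent bit $Z_t$ is $0$. This proves (4). ∎

*Proof of Theorem 3.* Put
$$\kappa_t=\frac{1-q_{t,2}}{1-r_tq_{t,2}}\in(0,1).$$
By (1) and (2),
$$\frac{\alpha_tc_t}{d_t}=\frac{\gamma_t}{\beta_t}=1-(1-\alpha_t)\kappa_t.\tag{5}$$
The right side exceeds $\alpha_t$, so $c_t>d_t$.

*Step 1: finding $c_t$, $p_t$ and $d_t$.* By (3), $c_t=P(V_{t+1}=0\mid V_t=0)$ is observable. For $t\ge2$,
$$P(V_t=0\mid V_{t-1}=0)=c_{t-1}>d_{t-1}=P(Y_{t-1}=X_t=0)\ge P(V_t=0).$$
Write (4) for the sure event and for $H=\{V_{t-1}=0\}$, and subtract:
$$1-p_t=\frac{P(V_t=1,V_{t+1}=0)-P(V_t=1,V_{t+1}=0\mid V_{t-1}=0)}{c_t\,\bigl(c_{t-1}-P(V_t=0)\bigr)}.$$
The denominator is positive, as just shown. Since $p_1$ is given, every $p_t$ is now known. Then (4) for the sure event gives every $d_t$.

*Step 2: finding the hidden parameters.* Start from $\alpha_1=P(V_1=0)$. Once $\alpha_t$ is known, (5) gives $\kappa_t$. Either of $r_t$ and $q_{t,2}$ then gives the other:
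$$q_{t,2}=\frac{1-\kappa_t}{1-\kappa_tr_t},\qquad r_t=\frac{\kappa_t+q_{t,2}-1}{\kappa_tq_{t,2}}.$$
For $t\le n-2$, one of the two is known by hypothesis. For $t=n-1$ we have $d_t=\beta_t$, so $q_{t,2}=1-\kappa_td_t$ is known too. Finally,
$$q_{t,1}=\frac{1-\alpha_t}{r_t},\qquad\alpha_{t+1}=\frac{d_t}{1-r_tq_{t,2}},$$
and we move to the next link. Each link takes a bounded number of operations. ∎

Lemma 1 also shows that the amount of prior knowledge in Theorem 3 is optimal.

**Corollary 1.** *In the chain model with parameters in $(0,1)$, knowing $n-1$ suitably chosen parameters makes the rest identifiable. Knowing fewer never does.*

*Proof.* The first claim is Theorem 3. For the second, apply Lemma 1 with $H$ ranging over the values of $(V_1,\dots,V_{t-1})$. It expresses the distribution of $(V_1,\dots,V_{t+1})$ through that of $(V_1,\dots,V_t)$ and the numbers $c_t,d_t,p_t$.

So the observed distribution is determined by $3(n-1)$ continuous functions of the parameters: three for $(V_1,V_2)$ and three for each later link. If fewer than $n-1$ of the $4(n-1)$ parameters are fixed, more than $3(n-1)$ remain free. By invariance of domain [7, Theorem 2B.3], no continuous map from a nonempty open subset of $\mathbb R^a$ to $\mathbb R^b$ is injective when $a>b$. Hence two choices of the free parameters give the same distribution. ∎

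## 6 Parameter Identifiability with a Global Hidden Variable

We use the notation of Section 4. Given the value of $U_0$, both models in this section are Markovian. By Proposition 1, it is therefore enough to recover the joint distribution of $U_0$ and the observed nodes.

### 6.1 The Model with a Single Hidden Variable

Let $r=P(U_0=1)>0$, and let $q_t$ be the parameter of $U_0\to V_t$.

**Theorem 4 (Identifiability with a Global Hidden Variable).** *If all parameters are below $1$ and at least three of the $q_t$ are nonzero, then all parameters are identifiable.*

*Proof.* Choose $i<j<k$ with $q_i,q_j,q_k>0$. This can be done from the data, since $q_t>0$ exactly when $P(A_t=\{t\})>0$.

For nonempty $S\subseteq\{i,j\}$, the event $A_{k-1}=S$ has positive probability and forces $U_0=1$. Thus $f_k(S)=(1-q_k)w_k(S)$, and
$$1-q_k=\frac{f_k(\{i\})\,f_k(\{j\})}{f_k(\{i,j\})}.$$
Next, $P(A_k=\{k\})=q_k\,P(U_0=1,A_{k-1}=\emptyset)$. Since $U_0=0$ leaves every node inactive,
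$$1-r=P(A_{k-1}=\emptyset)-P(A_k=\{k\})/q_k.$$
Remove mass $1-r$ from the all-zero outcome and divide by $r$. This gives the distribution conditional on $U_0=1$, to which Proposition 1 applies. ∎

### 6.2 The Mixed Model

Let $r_0=P(U_0=1)>0$. Let $q_{0,t}$ be the parameter of $U_0\to V_t$, and let $q_t$ be the private activation probability of $V_t$.

**Theorem 5 (Identifiability of the Mixed Model).** *Suppose all parameters are below $1$. Let $i<j<k$ be such that no edge joins two of $V_i,V_j,V_k$, and $q_{0,i},q_{0,j},q_{0,k}>0$.*

*(a) The parameters $q_t$ and $q_{0,t}$ for $t>k$, and $p_{t,l}$ for $l>t>k$, are identifiable.*

*(b) If the three nodes are consecutive in some topological order, all parameters are identifiable.*

We include a proof of the classical fact that we need [11, 12].

**Lemma 2.** *Let $U$ be a bit with $\pi=P(U=1)>0$. Given $U=u$, let $W_1,W_2,W_3$ be independent bits with means $\mu_{u,s}$, where $\delta_s=\mu_{1,s}-\mu_{0,s}>0$. Then the distribution of $W=(W_1,W_2,W_3)$ determines that of $(U,W)$.*

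*Proof.* Since $E[W_s\mid U]-EW_s=\delta_s(U-\pi)$, the mixed central moments of $W$ are
$$C_{st}=\pi(1-\pi)\delta_s\delta_t\quad(s\ne t),\qquad C_{123}=\pi(1-\pi)(1-2\pi)\delta_1\delta_2\delta_3.$$
If $C_{12}=0$, then $\pi=1$ and we are done. Otherwise,
$$\frac{C_{123}}{\sqrt{C_{12}C_{13}C_{23}}}=\sqrt{\frac{1-\pi}{\pi}}-\sqrt{\frac{\pi}{1-\pi}}.$$
The right side is strictly decreasing, so it determines $\pi$. The three products $\delta_s\delta_t$ then determine the positive numbers $\delta_s$. Finally, $\mu_{0,s}=EW_s-\pi\delta_s$ and $\mu_{1,s}=\mu_{0,s}+\delta_s$. ∎

*Proof of Theorem 5.* Put $\theta_{0,t}=1-q_t$ and $\theta_{1,t}=(1-q_t)(1-q_{0,t})$. Then
$$P(V_t=0\mid U_0=u,\,A_{t-1}=S)=\theta_{u,t}\,w_t(S).\tag{6}$$
Also put
$$m_{u,l}=P(U_0=u)\prod_{t\le l}\theta_{u,t}>0,\qquad\Pi_{s,l}=\prod_{t\le l}(1-p_{s,t}).$$
If $S\subseteq[l]$ spans no edge, then (6) and the chain rule give
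$$P(U_0=u,\,A_l=S)=m_{u,l}\prod_{s\in S}\Bigl(\frac1{\theta_{u,s}}-1\Bigr)\Pi_{s,l}.\tag{7}$$

*(a)* Fix $l\ge k$ and condition on the observable event $A_l\subseteq\{i,j,k\}$. By (7), the bits $V_i,V_j,V_k$ are then independent given $U_0=u$, with odds $(1/\theta_{u,s}-1)\Pi_{s,l}$. These odds are strictly larger for $u=1$. Lemma 2 therefore determines $m_{u,l}=P(U_0=u,A_l=\emptyset)$ for both $u$. For $t>k$ we obtain $\theta_{u,t}=m_{u,t}/m_{u,t-1}$, and hence $q_t$ and $q_{0,t}$.

Now fix $t>k$ with $P(V_t=1)>0$. Since $1-p_{t,l}=\Pi_{t,l}/\Pi_{t,l-1}$, it suffices to find $\Pi_{t,l}$ for all $l\ge t$, up to a positive factor independent of $l$. If $\theta_{1,t}<1$, then (7) gives
$$P(A_l=\{t\})=\Pi_{t,l}\sum_u m_{u,l}\Bigl(\frac1{\theta_{u,t}}-1\Bigr),$$
and the sum is known and positive.

Otherwise $\theta_{0,t}=\theta_{1,t}=1$, and we take $S$ as in $(\ast)$. For either value of $U_0$, adding $t$ to $S$ changes the chain-rule factor at $t$ from $w_t(S)$ to $1-w_t(S)$. It multiplies the factor at each later node $h$ by $1-p_{t,h}$. Thus
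$$\frac{P(A_l=S\cup\{t\})}{P(A_l=S)}=\frac{1-w_t(S)}{w_t(S)}\,\Pi_{t,l},$$
and the left side is observable and positive.

*(b)* Use an order in which $j=i+1$ and $k=i+2$. Condition on any event $A_{i-1}=S$ of positive probability. Because $\theta_{1,t}\le\theta_{0,t}$, this event also has positive probability given $U_0=1$. All observed parents of $V_i,V_j,V_k$ precede $V_i$. So, given $U_0=u$, the three nodes are independent with means $1-\theta_{u,s}w_s(S)$, which are strictly larger for $u=1$. Applying Lemma 2 for each $S$ determines the distribution of $(U_0,A_k)$.

Suppose $l>k$ and the distribution of $(U_0,A_{l-1})$ is known. For every possible value $S$ of $A_{l-1}$,
$$f_l(S)=w_l(S)\sum_u\theta_{u,l}\,P(U_0=u\mid A_{l-1}=S).$$
The sum is positive, and it is known by (a). This determines $w_l(S)$, and then (6) determines the distribution of $(U_0,A_l)$.

By induction we know the distribution of $(U_0,A_n)$, and in particular $r_0$. Proposition 1, applied given $U_0=0$ and given $U_0=1$, yields all $\theta_{u,t}$ and $p_{t,l}$, and hence all parameters. ∎

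## 7 Conclusion

The identifiability of the semi-Markovian IC chain follows from one affine relation between observable probabilities. The relation gives explicit formulas for the parameters and shows that exactly $n-1$ of them must be supplied. It would be interesting to find the corresponding number for general semi-Markovian graphs, and to bound how many cascades are needed when the probabilities are estimated from samples.

## References

1. Allman, E.S., Rhodes, J.A., Stanghellini, E., Valtorta, M.: Parameter identifiability of discrete Bayesian networks with hidden variables. arXiv:1406.0541 (2014)
2. Cheng, P.W.: From covariation to causation: a causal power theory. Psychological Review 104 (1997)
3. Danks, D., Glymour, C.: Linearity properties of Bayes nets with binary variables. In: UAI (2001). arXiv:1301.2263
4. Feng, S., Chen, W.: Causal inference for influence propagation — identifiability of the independent cascade model. In: CSoNet (2021). arXiv:2107.04224
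5. Gordon, S.L., Mazaheri, B., Rabani, Y., Schulman, L.J.: Causal inference despite limited global confounding via mixture models. arXiv:2112.11602 (2021)
6. Halpern, Y., Sontag, D.: Unsupervised learning of noisy-or Bayesian networks. In: UAI (2013). arXiv:1309.6834
7. Hatcher, A.: Algebraic Topology. Cambridge University Press (2002)
8. Hernán, M.A., Robins, J.M.: Instruments for causal inference: an epidemiologist's dream? Epidemiology 17 (2006)
9. Hyttinen, A., Eberhardt, F., Hoyer, P.O.: Noisy-OR models with latent confounding. In: UAI (2011). arXiv:1202.3735
10. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD (2003)
11. Lazarsfeld, P.F., Henry, N.W.: Latent Structure Analysis. Houghton Mifflin (1968)
12. Pearl, J., Tarsi, M.: Structuring causal trees. Journal of Complexity 2 (1986)
13. Robins, J.M.: Correcting for non-compliance in randomized trials using structural nested mean models. Communications in Statistics – Theory and Methods 23 (1994)
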